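\documentclass[english]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\N{\mathbb N}
\newcommand\R{\mathbb R}
\newcommand\X{\mathbb X}
\newcommand\Y{\mathbb Y}
\newcommand\F{\mathcal F}
\newcommand\tto{\rightrightarrows}
\newcommand\tou{\xrightarrow{\,u\,}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On a short route to mixed-order and asymptotic stationarity}
\author{Claude}
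\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benko and Mehlitz have shown that a local minimizer of a locally Lipschitz function
under a set-valued constraint is M-stationary, stationary in terms of a
pseudo-coderivative of prescribed order $\gamma\geq1$, or asymptotically stationary in a
critical direction, and that the last alternative is not needed under metric
pseudo-subregularity of order $\gamma$.
We give a short proof of the full theorem.
It rests on one inequality, which bounds the penalty terms at a minimizer of a
quadratically penalized problem by the distance of this minimizer to the feasible set.
This inequality replaces four separate arguments of the original proof.
In particular, the assertion on pseudo-subregularity follows by cancelling a common factor.
\end{abstract}

\noindent\textbf{Mathematics Subject Classification.} 49J52, 49J53, 90C30, 90C46

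\section{Introduction}\label{sec:introduction}

Without a constraint qualification, a local minimizer of an optimization problem may fail
to possess a Lagrange multiplier. In the language of limiting variational analysis, it may
fail to be Mordukhovich- (M-) stationary.
Two substitutes are available in this degenerate situation.
\emph{Asymptotic} conditions ask for a multiplier rule only along a sequence, with
vanishing error and possibly unbounded multipliers, see e.g.\
\cite{AndreaniHaeserMartinez2011,Mehlitz2020,KrugerMehlitz2022}.
\emph{Mixed-order} conditions differentiate the constraints to a higher order than the
objective function. For set-valued constraints, they were developed in \cite{Gfrerer2014}
by means of pseudo-coderivatives and metric pseudo-subregularity.
The underlying first-order directional theory can be found in \cite{Gfrerer2013}, see
\cite{MaoYe2026} for recent work in Asplund spaces.

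The main theorem of \citet[Theorem~4.8]{BenkoMehlitz2024} joins the two approaches.
For any order $\gamma\geq1$, it lists four alternatives, one of which holds at each local
minimizer: M-stationarity, two mixed-order conditions, and a directional asymptotic
condition. Under metric pseudo-subregularity of order $\gamma$, one of the first three holds.
The only other argument for a result of this scope known to us is the earlier one from
\cite{BenkoMehlitz2022}. It involves the fuzzy sum rule, yields a version in terms of
regular normals, and is described by its authors as the more technical of the two.

Our purpose is to give a simpler proof of this theorem.
Move the minimizer and the right-hand side of the constraint to the origin, and let the
objective function $\varphi$ vanish there.
We observe that the minimizers $(x_k,y_k)$ of the usual quadratically penalized problems,
in which $y_k$ is the constraint residual, satisfy
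\[
	\norm{x_k}^2+k\norm{y_k}^2\leq-2\varphi(x_k)\leq 2L\dist(x_k,\F),
\]
where $\F$ is the feasible set and $L$ is a Lipschitz constant of $\varphi$.
The original proof has one argument for the convergence of $\{x_k\}_{k\in\N}$, a second
for the event that some $x_k$ is feasible, a third for the growth of the multipliers, and a
fourth for their boundedness under pseudo-subregularity.
With the distance to $\F$ on the right-hand side, all four conclusions can be read off from
the inequality above.

The ingredients are known.
We keep the penalized problem and the final distinction of three cases from
\cite{BenkoMehlitz2024}. Deriving multiplier rules from a quadratic penalty with a proximal
term goes back at least to \cite{McShane1973}, see also \cite{BertsekasOzdaglar2002}.
The second half of the inequality is the exact penalization principle of
\citet[Proposition~2.4.3]{Clarke1983}, whose one-line proof we include. Its combination
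with error bounds is standard in the theory of penalty functions, see e.g.\
\cite{Burke1991,Dolgopolik2016}. For smooth nonlinear programs, the link between error bounds and
bounded multiplier estimates is studied in \cite{AndreaniHaeserPradoSecchin2025}.
What we add is the observation that applying Clarke's principle at the outset makes the
other estimates of the original proof unnecessary.

Section~\ref{sec:notation} collects the definitions and the textbook version of Fermat's
rule that we use. The theorem is stated and proved in Section~\ref{sec:theorem}, without
recourse to any result from \cite{BenkoMehlitz2024}.
In Section~\ref{sec:comparison}, we compare the two proofs and comment on the indexing of
the sequences in the asymptotic alternative.

\section{Notation and preliminaries}\label{sec:notation}

Our notation follows \cite{RockafellarWets1998} and \cite{BenkoMehlitz2024}.

\subsection{Basic notation}

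Let $\X$ and $\Y$ be Euclidean spaces. We write $\mathbb S_\X$ for the unit sphere of $\X$,
$\mathbb B_\varepsilon(x)$ for the closed ball with center $x$ and radius $\varepsilon$,
and $\dist(x,Q)$ for the distance from $x$ to a set $Q$.
For $u\in\mathbb S_\X$, the symbol $x_k\tou\bar x$ means that $x_k\neq\bar x$,
$x_k\to\bar x$, and $(x_k-\bar x)/\norm{x_k-\bar x}\to u$.
In the whole paper, $\varphi\colon\X\to\R$ is locally Lipschitz continuous,
$\Phi\colon\X\tto\Y$ has a closed graph $\gph\Phi$, and $(\bar x,\bar y)\in\gph\Phi$.

\subsection{Tools from variational analysis}

For a closed subset $Q$ of a Euclidean space and a locally Lipschitz function $f$ on this
space, the regular normal cone and the regular subdifferential are
\begin{align*}
	\widehat{\mathcal N}_Q(z)
	&:=\{\zeta\mid\langle\zeta,z'-z\rangle\leq o(\norm{z'-z})\text{ for }z'\in Q\},\\
	\widehat\partial f(z)
	&:=\{\zeta\mid f(z')\geq f(z)+\langle\zeta,z'-z\rangle+o(\norm{z'-z})\},
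\end{align*}
where $\widehat{\mathcal N}_Q(z):=\emptyset$ if $z\notin Q$.
Taking the closures of the graphs of $\widehat{\mathcal N}_Q$ and $\widehat\partial f$
defines the limiting normal cone $\mathcal N_Q$ and the limiting subdifferential $\partial f$.
It is immediate that the elements of $\partial f(z)$ have norm at most $L$ if $f$ is
$L$-Lipschitz near $z$.
The limiting coderivative of $\Phi$ is given by
\[
	D^*\Phi(x,y)(\mu):=\{x^*\in\X\mid(x^*,-\mu)\in\mathcal N_{\gph\Phi}(x,y)\},
\]
and the regular coderivative $\widehat D^*\Phi$ is obtained from
$\widehat{\mathcal N}_{\gph\Phi}$ in the same way.
The kernel $\ker D\Phi(\bar x,\bar y)$ of the graphical derivative consists of all $u\in\X$
such that $(u,0)$ is the limit of $(x_k-\bar x,y_k-\bar y)/t_k$ for some
$(x_k,y_k)\in\gph\Phi$ and $t_k\downarrow0$.

The only result we quote is Fermat's rule in the following form, see
\citet[Theorems~8.15 and~9.13, Exercise~8.8(c)]{RockafellarWets1998}.

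\begin{proposition}\label{prop:Fermat}
	Let $Q$ be closed, $f$ locally Lipschitz, and $h$ continuously differentiable.
	If $z$ is a local minimizer of $f+h$ on $Q$, then
	$-\nabla h(z)\in\partial f(z)+\mathcal N_Q(z)$.
\end{proposition}

The next notion is due to \cite{Gfrerer2014}.

\begin{definition}\label{def:subregularity}
	Let $\gamma\geq1$ and $u\in\mathbb S_\X$.
	The mapping $\Phi$ is \emph{metrically pseudo-subregular of order $\gamma$ in
	direction $u$} at $(\bar x,\bar y)$ if, for some $\kappa,\delta>0$,
	\begin{equation}\label{eq:subregularity}
		\norm{x-\bar x}^{\gamma-1}\dist(x,\Phi^{-1}(\bar y))\leq\kappa\dist(\bar y,\Phi(x))
	\end{equation}
	whenever $0<\norm{x-\bar x}\leq\delta$ and
	$(x-\bar x)/\norm{x-\bar x}\in\mathbb B_\delta(u)$.
\end{definition}

\subsection{Directional generalized differentiation}

We need the directional objects only for unit directions $u$.
In \cite{BenkoMehlitz2024}, they are defined by means of points $\bar x+t_ku_k$ with
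$t_k\downarrow0$ and $u_k\to u$. Calling these points $x_k$ gives the following
equivalent form.

\begin{definition}\label{def:directional}
	Let $\gamma\geq1$, $u\in\mathbb S_\X$, and $v,\lambda\in\Y$.
	\begin{enumerate}
	\item The \emph{directional limiting subdifferential} $\partial\varphi(\bar x;u)$
		consists of all limits of sequences $\xi_k\in\widehat\partial\varphi(x_k)$ with
		$x_k\tou\bar x$.
	\item The \emph{pseudo-coderivative} $D^*_\gamma\Phi((\bar x,\bar y);(u,v))(\lambda)$
		consists of all $x^*\in\X$ for which there are sequences with
		$x_k^*\in\widehat D^*\Phi(x_k,y_k)(\mu_k)$ and
		\begin{equation}\label{eq:pseudo_coderivative}
			x_k\tou\bar x,\qquad
			\frac{y_k-\bar y}{\norm{x_k-\bar x}^{\sigma}}\to v,\qquad
			\norm{x_k-\bar x}^{\gamma-1}\mu_k\to\lambda,\qquad
			x_k^*\to x^*,
		\end{equation}
		where $\sigma:=\gamma$. The choice $\sigma:=1$ defines \emph{Gfrerer's
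		pseudo-coderivative} $\widetilde D^*_\gamma\Phi((\bar x,\bar y);(u,v))(\lambda)$.
	\end{enumerate}
\end{definition}

These objects are known to be robust, cf.\ \citet[Lemma~2.12]{BenkoMehlitz2024}.
The diagonal argument behind this fact requires no computation.

\begin{lemma}\label{lem:robustness}
	The sets in Definition~\ref{def:directional} do not grow if $\widehat\partial$ and
	$\widehat D^*$ are replaced by $\partial$ and $D^*$.
\end{lemma}
\begin{proof}
	A quadruple $(x_k,y_k,\mu_k,x_k^*)$ with $x_k^*\in D^*\Phi(x_k,y_k)(\mu_k)$ is a limit
	of quadruples satisfying this relation with $\widehat D^*$.
	Since $x_k\neq\bar x$, the quantities whose convergence is required in
	\eqref{eq:pseudo_coderivative} depend continuously on the quadruple.
	We can therefore replace the $k$-th quadruple by a regular one while changing them by
	less than $1/k$, which preserves their limits.
	The same argument applies to the pairs $(x_k,\xi_k)$.
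\end{proof}

\section{Directional asymptotic stationarity from a single estimate}\label{sec:main}

We consider the problem
\begin{equation}\label{eq:P}\tag{P}
	\min_x\{\varphi(x)\mid\bar y\in\Phi(x)\}
\end{equation}
with closed feasible set $\F:=\Phi^{-1}(\bar y)$.
The following terminology is that of \citet[Definitions~4.1 and~4.3]{BenkoMehlitz2024}.

\begin{definition}\label{def:critical}
	Let $\bar x\in\F$, $\gamma_0\geq0$, and $\gamma\geq1$.
	\begin{enumerate}
	\item The point $\bar x$ is \emph{M-stationary} if
		$0\in\partial\varphi(\bar x)+D^*\Phi(\bar x,\bar y)(\lambda)$ for some $\lambda\in\Y$.
	\item A direction $u\in\mathbb S_\X$ is \emph{critical of order $(\gamma_0,\gamma)$}
		at $\bar x$ if there are $(x_k,y_k)\in\gph\Phi$ with
		\[
			x_k\tou\bar x,\qquad
			\limsup_{k\to\infty}\frac{\varphi(x_k)-\varphi(\bar x)}{\norm{x_k-\bar x}^{\gamma_0}}\leq0,
			\qquad
			\frac{y_k-\bar y}{\norm{x_k-\bar x}^{\gamma}}\to0.
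		\]
		It is \emph{critical} if it is critical of order $(1,1)$.
	\end{enumerate}
\end{definition}

By definition, critical directions belong to $\ker D\Phi(\bar x,\bar y)$.

\subsection{The stationarity theorem and its proof}\label{sec:theorem}

We now state the theorem of \citet[Theorem~4.8]{BenkoMehlitz2024}.
In alternative~\ref{item:d}, the index $k$ is also a penalty parameter.
The original passes to subsequences without relabeling, and we make this visible by an
index set $K$, see Example~\ref{ex:index_set} as well.

\begin{theorem}\label{thm:main}
	For every local minimizer $\bar x$ of \eqref{eq:P} and every $\gamma\geq1$, at least
	one of the following statements is true.
	\begin{enumerate}
	\item\label{item:a} M-stationarity holds at $\bar x$.
	\item\label{item:b} For some critical direction $u\in\mathbb S_\X$,
		\[
			0\in\partial\varphi(\bar x;u)+\widetilde D^*_\gamma\Phi((\bar x,\bar y);(u,0))(0).
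		\]
	\item\label{item:c} For some critical direction $u\in\mathbb S_\X$, some
		$\lambda\in\Y\setminus\{0\}$, and some $\alpha\geq0$,
		\[
			0\in\partial\varphi(\bar x;u)+D^*_\gamma\Phi((\bar x,\bar y);(u,\alpha\lambda))(\lambda).
		\]
	\item\label{item:d} There are a direction $u\in\mathbb S_\X$ which is critical of order
		$(\gamma_0,\gamma)$ for all $\gamma_0\geq0$, a vector $y^*\in\Y$, an infinite set
		$K\subset\N$, and points $x_k\in\X\setminus\F$, $y_k\in\Y\setminus\{\bar y\}$,
		$\eta_k\in\X$, $k\in K$, with the following properties. Setting
		\begin{equation}\label{eq:scaled}
			v_k^\gamma:=\frac{y_k-\bar y}{\norm{x_k-\bar x}^\gamma},\qquad
			\lambda_k^\gamma:=k\norm{x_k-\bar x}^{\gamma-1}(y_k-\bar y),
		\end{equation}
		we have
		\[
			\forall k\in K\colon\quad
			\eta_k\in\partial\varphi(x_k)
			+D^*\Phi(x_k,y_k)\left(\frac{\lambda_k^\gamma}{\norm{x_k-\bar x}^{\gamma-1}}\right)
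		\]
		and, as $k\to\infty$ in $K$,
		\[
			x_k\tou\bar x,\quad y_k\to\bar y,\quad\eta_k\to0,\quad
			v_k^\gamma\to0,\quad\norm{\lambda_k^\gamma}\to\infty,\quad
			\norm{v_k^\gamma}\lambda_k^\gamma\to y^*.
		\]
	\end{enumerate}
	One of~\ref{item:a},~\ref{item:b}, and~\ref{item:c} is true if, in addition, $\Phi$ is
	metrically pseudo-subregular of order $\gamma$ at $(\bar x,\bar y)$ in all directions
	from $\ker D\Phi(\bar x,\bar y)\cap\mathbb S_\X$.
\end{theorem}

\begin{proof}
	After translations, $\bar x=0$, $\bar y=0$, and $\varphi(0)=0$.
	Choose $\varepsilon,L>0$ such that $\varphi$ is $L$-Lipschitz on
	$\mathbb B_{2\varepsilon}(0)$ and nonnegative on $\F\cap\mathbb B_{2\varepsilon}(0)$.
	For $k\in\N$, let $(x_k,y_k)$ solve
	\[
		\min_{x,y}\bigl\{\varphi(x)+\tfrac12\norm{x}^2+\tfrac k2\norm{y}^2
		\bigm|(x,y)\in\gph\Phi,\ \norm{x}\leq\varepsilon\bigr\}.
	\]
	The minimum exists since the sublevel sets are compact, and it is at most $0$, the value
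	at $(0,0)$. A point $p_k\in\F$ nearest to $x_k$ lies in $\mathbb B_{2\varepsilon}(0)$
	because $0\in\F$, so $0\leq\varphi(p_k)\leq\varphi(x_k)+L\dist(x_k,\F)$. Hence,
	\begin{equation}\label{eq:key}
		\norm{x_k}^2+k\norm{y_k}^2\leq-2\varphi(x_k)\leq2L\dist(x_k,\F).
	\end{equation}

	The right-hand side is at most $2L\varepsilon$, so $y_k\to0$.
	As $\gph\Phi$ is closed, all accumulation points of the bounded sequence
	$\{x_k\}_{k\in\N}$ lie in $\F$. Thus, the right-hand side of \eqref{eq:key} tends to $0$,
	and so does $x_k$.
	For large $k$, the constraint $\norm{x}\leq\varepsilon$ is inactive, and
	Proposition~\ref{prop:Fermat} with $f(x,y):=\varphi(x)$ and $Q:=\gph\Phi$ gives
	$\xi_k\in\partial\varphi(x_k)$ such that
	\begin{equation}\label{eq:Fermat}
		-x_k-\xi_k\in D^*\Phi(x_k,y_k)(ky_k),\qquad\norm{\xi_k}\leq L.
	\end{equation}
	If $\{ky_k\}_{k\in\N}$ has a bounded subsequence, then~\ref{item:a} follows in the limit,
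	since $\partial\varphi$ and $\mathcal N_{\gph\Phi}$ have closed graphs.

	Otherwise, $k\norm{y_k}\to\infty$. For large $k$, we then have $y_k\neq0$ and, by
	\eqref{eq:key}, $x_k\notin\F$. In the notation \eqref{eq:scaled}, division of
	\eqref{eq:key} by $\norm{x_k}$ yields
	\begin{equation}\label{eq:product}
		\norm{\lambda_k^\gamma}\,\norm{v_k^\gamma}
		=k\norm{y_k}\,\frac{\norm{y_k}}{\norm{x_k}}
		\leq2L\,\frac{\dist(x_k,\F)}{\norm{x_k}}
		\leq2L.
	\end{equation}
	In particular, $y_k/\norm{x_k}\to0$.
	Choose an infinite set $K$ of large indices along which the bounded sequences
	$x_k/\norm{x_k}$, $\xi_k$, and $\norm{v_k^\gamma}\lambda_k^\gamma$ have limits $u$, $\xi$,
	and $y^*$, and along which $\lambda_k^\gamma$ converges or tends to infinity in norm.
	The direction $u$ is critical because $\varphi(x_k)\leq0$ by \eqref{eq:key}, and
	$\xi\in\partial\varphi(0;u)$ by Lemma~\ref{lem:robustness}.
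	In the first two of the following cases, we apply the same lemma to \eqref{eq:Fermat},
	with $\mu_k:=ky_k$ and $x_k^*:=-x_k-\xi_k\to-\xi$.
	\begin{itemize}
	\item If $\lambda_k^\gamma\to0$, then
		$-\xi\in\widetilde D^*_\gamma\Phi((0,0);(u,0))(0)$, which gives~\ref{item:b}.
	\item If $\lambda_k^\gamma\to\lambda\neq0$, then
		$v_k^\gamma=(\norm{v_k^\gamma}/\norm{\lambda_k^\gamma})\lambda_k^\gamma\to\alpha\lambda$
		with $\alpha:=\norm{y^*}/\norm{\lambda}^2$.
		Thus, $-\xi\in D^*_\gamma\Phi((0,0);(u,\alpha\lambda))(\lambda)$, which
		gives~\ref{item:c}.
	\item If $\norm{\lambda_k^\gamma}\to\infty$, then $v_k^\gamma\to0$ by \eqref{eq:product}.
		Together with $\varphi(x_k)\leq0$, this makes $u$ critical of order
		$(\gamma_0,\gamma)$ for all $\gamma_0\geq0$, and \eqref{eq:Fermat}
		gives~\ref{item:d} with $\eta_k:=-x_k$.
	\end{itemize}

	Under the additional assumption, \eqref{eq:subregularity} applies in the critical
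	direction $u$. Since $y_k\in\Phi(x_k)$, it gives
	$\dist(x_k,\F)/\norm{x_k}\leq\kappa\norm{v_k^\gamma}$ for large $k\in K$.
	Inserting this into \eqref{eq:product} and cancelling $\norm{v_k^\gamma}>0$, we get
	$\norm{\lambda_k^\gamma}\leq2L\kappa$. This excludes the third case.
\end{proof}

\subsection{A comparison with the original proof and statement}\label{sec:comparison}

We first record which steps have been removed.

\begin{remark}\label{rem:comparison}
	The proof in \cite{BenkoMehlitz2024} starts from the first inequality in \eqref{eq:key}
	but does not use the second. The latter takes the place of the following arguments.
	\begin{enumerate}
	\item The limit of $\{x_k\}_{k\in\N}$ is identified there by a chain of inequalities for
		the objective values at an accumulation point.
		Here, the right-hand side of \eqref{eq:key} tends to zero.
	\item The event that some $x_k$ is feasible is a separate case there, with its own appeal
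		to local minimality and its own application of the subdifferential calculus.
		Here, this case does not arise, and each alternative of the theorem is reached
		exactly once.
	\item The bound on $k\norm{y_k}^2/\norm{x_k}$ comes from a further Lipschitz estimate there.
		Here, it is \eqref{eq:key} divided by $\norm{x_k}$.
	\item For the final assertion, the original proof first reduces to $v_k^\gamma\to0$.
		It then constructs auxiliary feasible points, proves their convergence, tests the
		penalized problem with them, and estimates the resulting differences of objective
		values and of proximal terms.
		Here, one factor is cancelled in \eqref{eq:product}.
	\end{enumerate}
	Local minimality of $\bar x$ is now used once, and $(x_k,y_k)$ is compared with no point
	other than $(\bar x,\bar y)$.
\end{remark}

The original statement writes $k\in\N$ in alternative~\ref{item:d}. Its proof produces a
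subsequence on which the factor $k$ in \eqref{eq:scaled} keeps its original value, and this
is what Theorem~\ref{thm:main} asserts.
The following example, which plays no role in the proof, shows that no strength is lost by
this reading: with $K=\N$, the assertion would be false.

\begin{example}\label{ex:index_set}
	Let $\X:=\R^2$, $\Y:=\R$, $\bar y:=0$, $\gamma:=1$, $\varphi(x):=-\norm{x}$, and
	$\Phi(x):=\{g(x)\}$, where $g(0):=0$ and, in polar coordinates $(r,\theta)$,
	\[
		g(x):=r^2e^{\sin\omega},\qquad\omega:=\theta-\ln r.
	\]
	The only feasible point is $\bar x:=0$.
	The radial and angular components of $\nabla g$ are $re^{\sin\omega}(2-\cos\omega)$ and
	$re^{\sin\omega}\cos\omega$. Hence, $g$ is continuously differentiable with
	$\nabla g(0)=0$, and $D^*\Phi(x,g(x))(\mu)=\{\mu\nabla g(x)\}$.
	Since $\partial\varphi(0)$ is the unit circle,~\ref{item:a} fails.
	So do~\ref{item:b} and~\ref{item:c}, which imply~\ref{item:a} when $\gamma=1$.

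	Suppose that~\ref{item:d} holds with $K=\N$.
	Let $r_k,\theta_k,\omega_k$ correspond to $x_k$. Because of $x_k\tou0$, the angles
	$\theta_k$ can be chosen to converge.
	With $a_k:=kr_k^3e^{2\sin\omega_k}$, the radial and angular components of $\eta_k$ are
	$a_k(2-\cos\omega_k)-1$ and $a_k\cos\omega_k$.
	Both tend to zero, so $a_k\to1/2$ and $\cos\omega_k\to0$. Therefore,
	\[
		\ln k=\ln a_k-3\theta_k+3\omega_k-2\sin\omega_k
	\]
	has at most two accumulation points modulo $2\pi$.
	However, $\ln k$ tends to infinity with increments tending to zero, so it accumulates
	everywhere modulo $2\pi$. This is a contradiction.
\end{example}

\section{Concluding remarks}\label{sec:conclusions}

We derived the stationarity theorem of Benko and Mehlitz from Fermat's rule and the
estimate \eqref{eq:key}.
The order $\gamma$ enters only through the factorization of
$k\norm{y_k-\bar y}^2/\norm{x_k-\bar x}$ into a scaled multiplier and a scaled residual.
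This product is bounded by a multiple of $\dist(x_k,\F)/\norm{x_k-\bar x}$, and metric
pseudo-subregularity bounds that ratio by a multiple of the scaled residual.
This explains why the condition yields bounded multipliers of the matching order.
Like the original proof, ours relies on compactness and is confined to finite dimensions.

\begin{thebibliography}{99}

\bibitem[Andreani et~al.(2011)]{AndreaniHaeserMartinez2011}
R.~Andreani, G.~Haeser, and J.~M. Mart\'inez.
On sequential optimality conditions for smooth constrained optimization.
\emph{Optimization}, 60:627--641, 2011.

\bibitem[Andreani et~al.(2025)]{AndreaniHaeserPradoSecchin2025}
R.~Andreani, G.~Haeser, R.~W. Prado, and L.~D. Secchin.
Primal-dual global convergence of an augmented Lagrangian method under the error bound
condition. Preprint, Optimization Online, 2025, revised 2026.

\bibitem[Benko and Mehlitz(2022)]{BenkoMehlitz2022}
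M.~Benko and P.~Mehlitz.
On the directional asymptotic approach in optimization theory. Part~A: approximate, M-, and
mixed-order stationarity. arXiv preprint, 2022.

\bibitem[Benko and Mehlitz(2024)]{BenkoMehlitz2024}
M.~Benko and P.~Mehlitz.
On the directional asymptotic approach in optimization theory.
arXiv preprint, February 2024. Statement numbers refer to this version.

\bibitem[Bertsekas and Ozdaglar(2002)]{BertsekasOzdaglar2002}
D.~P. Bertsekas and A.~E. Ozdaglar.
Pseudonormality and a Lagrange multiplier theory for constrained optimization.
\emph{Journal of Optimization Theory and Applications}, 114:287--343, 2002.

\bibitem[Burke(1991)]{Burke1991}
J.~V. Burke.
An exact penalization viewpoint of constrained optimization.
\emph{SIAM Journal on Control and Optimization}, 29:968--998, 1991.

\bibitem[Clarke(1983)]{Clarke1983}
F.~H. Clarke.
\emph{Optimization and Nonsmooth Analysis}. Wiley, New York, 1983.

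\bibitem[Dolgopolik(2016)]{Dolgopolik2016}
M.~V. Dolgopolik.
A unifying theory of exactness of linear penalty functions.
\emph{Optimization}, 65:1167--1202, 2016.

\bibitem[Gfrerer(2013)]{Gfrerer2013}
H.~Gfrerer.
On directional metric regularity, subregularity and optimality conditions for nonsmooth
mathematical programs.
\emph{Set-Valued and Variational Analysis}, 21:151--176, 2013.

\bibitem[Gfrerer(2014)]{Gfrerer2014}
H.~Gfrerer.
On metric pseudo-(sub)regularity of multifunctions and optimality conditions for
degenerated mathematical programs.
\emph{Set-Valued and Variational Analysis}, 22:79--115, 2014.

\bibitem[Kruger and Mehlitz(2022)]{KrugerMehlitz2022}
A.~Y. Kruger and P.~Mehlitz.
Optimality conditions, approximate stationarity, and applications -- a story beyond
Lipschitzness.
\emph{ESAIM: Control, Optimisation and Calculus of Variations}, 28:42, 2022.

\bibitem[Mao and Ye(2026)]{MaoYe2026}
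W.~Mao and J.~J. Ye.
Directional optimality conditions for optimization problems in Asplund spaces.
Preprint, arXiv:2608.26328, 2026.

\bibitem[McShane(1973)]{McShane1973}
E.~J. McShane.
The Lagrange multiplier rule.
\emph{American Mathematical Monthly}, 80:922--925, 1973.

\bibitem[Mehlitz(2020)]{Mehlitz2020}
P.~Mehlitz.
Asymptotic stationarity and regularity for nonsmooth optimization problems.
\emph{Journal of Nonsmooth Analysis and Optimization}, 1:6575, 2020.

\bibitem[Rockafellar and Wets(1998)]{RockafellarWets1998}
R.~T. Rockafellar and R.~J.-B. Wets.
\emph{Variational Analysis}. Springer, Berlin, 1998.

\end{thebibliography}

\end{document}
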